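\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\STAB}{\operatorname{STAB}}

\begin{document}
\title{On the size of corrections to the Lagrangian dual in linear copositive programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended dual of Kostyukova and Tchemisova restores strong duality for a linear copositive problem of order $p$ by adding a correction to the Lagrange multiplier. The correction ranges over a set that does not depend on the cost vector and is described by completely positive blocks of order $2p$. We study how small any correction of this additive, cost-independent form can be.

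Suppose that its description may use $2^{o(p/\log p)}$ linear inequalities, or a semidefinite constraint of order $2^{o(p^{1/13})}$, together with one arbitrary closed convex cone. We prove that in the worst case this cone must have dimension $(1-o(1))\,p(p+1)/2$. The bound is asymptotically sharp, since dimension $p(p+1)/2$ suffices without any other constraints. If the cone is a single completely positive block, its order must be at least $(1-o(1))p$, while order $2p$ suffices. The bounds hold for problems on which one level of the extended dual is enough, even when all immobile indices are known. For a semidefinite problem with known immobile indices, the correction can be a linear subspace.
\end{abstract}

\section{Introduction}

A linear {\it Copositive Programming} problem asks to minimize a linear function while keeping an affine matrix function copositive. Such problems model many hard optimization tasks (see e.g. \cite{Burer}). Their Lagrangian dual has one variable, a {\it completely positive} matrix $U$ of the same order $p$ as the constraint. Without a constraint qualification, this dual can be infeasible although the primal problem has an optimal solution.

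The same defect occurs in {\it Semidefinite Programming} (SDP), where it has two classical remedies. One passes to the minimal face of the problem \cite{BW}. The other, due to Ramana \cite{Ramana,RTW}, encodes that face by additional semidefinite blocks; see \cite{Pataki} for the relation between them.

Both remedies have copositive counterparts, based on {\it immobile indices}, that is, indices of constraints that no feasible solution satisfies strictly. The {\it regularized dual} of Kostyukova, Tchemisova and Dudina \cite{KTD} (see also \cite{KT-reg}) replaces $U$ by $U+W$, where $W$ ranges over a polyhedral cone built from a list of immobile indices. The {\it extended dual} of Kostyukova and Tchemisova \cite{KT} (see also \cite{KT-exact}) needs no such list. It describes $W$ by $m_0$ additional completely positive blocks of order $2p$.

Each of these blocks is larger than the only conic constraint of the Lagrangian dual. So even for $m_0=1$ it is natural to ask for something cheaper. Could the block be replaced by a semidefinite constraint of polynomial size? If not, could such a constraint do most of the work and leave only a small intractable block?

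In this paper, we answer both questions in the negative for all duals with multiplier $U+W$ in which $W$ ranges over a convex set independent of the cost vector. This set may depend on the constraints in any way. We allow it to be described by an arbitrary closed convex cone $K$, together with either $2^{o(p/\log p)}$ linear inequalities or a semidefinite constraint of order $2^{o(p^{1/13})}$. We show that in the worst case strong duality forces $K$ to contain a chain of faces of length
$$(1-o(1))\,\frac{p(p+1)}2 .$$
Since $p(p+1)/2$ is the dimension of the whole matrix space, the tractable constraints save only a vanishing fraction of the dimension. For one completely positive block, the order $2p$ used in \cite{KT} is therefore optimal, within this class of duals, up to a factor $2+o(1)$.

The closest earlier results concern lifts of convex sets. Fiorini et al. \cite{FMPTW} and G\"o\"os, Jain and Watson \cite{GJW} proved lower bounds for linear lifts of stable set polytopes, and Lee, Raghavendra and Steurer \cite{LRS} did so for semidefinite lifts. We use the bounds of \cite{GJW,LRS} as black boxes. They readily give the case $K=\{0\}$ of our result, but they do not allow an extra cone. Chains of faces obstruct lifts over general cones, see Saunderson \cite{Saunderson}. However, a direct comparison of chain lengths says nothing once a semidefinite constraint of order $p^2$ is available. Our argument joins the two obstructions: each link of a chain of almost maximal length comes from its own copy of a hard polytope, while the copies share almost all their coordinates. Lower bounds of a similar spirit, with integer variables in place of the cone $K$, were obtained in \cite{CWZ}. We know of no earlier lower bound on the size of corrections in copositive duality.

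Section 2 defines the class of duals and collects the upper bounds. In section 3 we construct the copositive problems, and in section 4 we prove the lower bound. Section 5 compares the result with the semidefinite case, and section 6 lists what remains open.

\section{Linear copositive problem and its corrected duals}

We keep the notation of \cite{KT}. Thus $\mathcal S(p)$ is the space of symmetric $p\times p$ matrices with the product $A\bullet B={\rm trace}(AB)$, and $\mathcal P(p)$ is the positive semidefinite cone. Further,
$$\COP^p=\{A\in\mathcal S(p): t^\top At\ge0\ \ \forall t\in\R^p_+\},\qquad
\CP^p={\rm conv}\{tt^\top: t\in\R^p_+\}.$$
We write $[m]=\{1,\dots,m\}$, $e_k$ for the unit vectors, $\mathbf e$ for the all-ones vector, $\delta_{ij}$ for the Kronecker symbol, and $u\odot v=(uv^\top+vu^\top)/2$. The support of $t\in\R^p_+$ is $P_+(t)$. Logarithms are binary. A {\it zero} of a copositive matrix $A$ is a nonzero vector $t\ge0$ with $t^\top At=0$.

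Given $A_0,\dots,A_n\in\mathcal S(p)$ and $c\in\R^n$, consider the problem
\begin{equation}\label{P}
\min_x\ c^\top x\quad\mbox{s.t.}\quad \A(x):=A_0+\sum_{j=1}^nx_jA_j\in\COP^p .
\end{equation}
Its feasible set $X$ is always assumed nonempty. Let $T=\{t\in\R^p_+:\mathbf e^\top t=1\}$. The set of normalized immobile indices is
$$T_{im}=\{t\in T:\ t^\top\A(x)t=0\ \ \forall x\in X\}.$$

With a nonempty convex set $\Gamma\subset\mathcal S(p)$ we associate the problem
\begin{equation}\label{D}
\max\ -(U+W)\bullet A_0\quad\mbox{s.t.}\quad (U+W)\bullet A_j=c_j,\ j\in[n];\quad U\in\CP^p,\ W\in\Gamma .
\end{equation}
For any feasible pair $(U,W)$ and any $x$ we have
\begin{equation}\label{gap}
c^\top x+(U+W)\bullet A_0=(U+W)\bullet\A(x).
\end{equation}
Hence weak duality holds for every $c$ if and only if
\begin{equation}\label{valid}
W\bullet\A(x)\ge0\qquad\forall W\in\Gamma,\ \forall x\in X.
\end{equation}
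(For necessity, take $U=0$ and $c_j=W\bullet A_j$.) We call $\Gamma$ a {\it correction} for $\A$ if (\ref{valid}) holds. A correction is {\it exact} if, for every $c$ for which (\ref{P}) has an optimal solution, problem (\ref{D}) attains the same optimal value.

The choice $\Gamma=\{0\}$ gives the Lagrangian dual. The regularized dual of \cite{KTD} and the extended dual of \cite{KT}, with any number $m_0$ of levels, also have the form (\ref{D}). For $m_0=1$ the latter corresponds to
\begin{equation}\label{ext}
\Gamma_1=\left\{\frac{W_1+W_1^\top}2:\ \begin{pmatrix}U_1&W_1\\W_1^\top&D_1\end{pmatrix}\in\CP^{2p},\ \ U_1\bullet A_j=0,\ j=0,\dots,n\right\}.
\end{equation}

Below, $K$ and $C$ denote closed convex cones in finite-dimensional spaces. A set has a {\it $K$-lift} if it equals $\pi(K\cap\mathcal L)$ for an affine subspace $\mathcal L$ and an affine map $\pi$. The {\it height} $\hgt(K)$ is the largest $m$ for which $K$ has nonempty faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_m$. Dimensions increase along such a chain, and the faces of a product are the products of faces. Therefore
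\begin{equation}\label{ht}
\hgt(K)\le\dim K,\qquad \hgt(K_1\times K_2)=\hgt(K_1)+\hgt(K_2),\qquad \hgt(\R^m)=0 .
\end{equation}
In particular, height does not count free variables or linear equations.

We will use three known facts.

\begin{itemize}
\item[(F1)] If $\tau$ is a zero of a copositive matrix $A$, then $A\tau\ge0$. This follows by expanding the form at $\tau+\theta e_k$ for small $\theta>0$.

\item[(F2)] \cite[Theorem 28.2]{Rock}. Let a finite convex function be minimized over a convex set $Q$, subject to finitely many affine equations and inequalities given by finite convex functions. Suppose that the infimum is finite and that some feasible point of ${\rm ri}\,Q$ satisfies the non-affine inequalities strictly. Then there are multipliers, nonnegative for the inequalities, for which the Lagrange function has the same infimum over $Q$.

\item[(F3)] For a graph $H$, let $\STAB(H)$ be the convex hull of the incidence vectors of its stable sets. There are constants $\kappa_1>0$ and $g_0\in\mathbb N$, $g_0\ge2$, such that for every $g\ge g_0$ some graph $H$ on $g$ vertices has both of the following properties: $\STAB(H)$ has no $\R^N_+$-lift with $\log N\le\kappa_1g/\log g$, and it has no $\mathcal P(N)$-lift with $\log N\le\kappa_1g^{1/13}$.
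\end{itemize}

The two bounds in (F3) are \cite[Theorem 1]{GJW} and \cite[Corollary 1.2]{LRS}. To get both at once, take the disjoint union of the two graphs and add isolated vertices. The resulting polytope projects onto each of the two original ones.

The next lemma is a support version of Lemma 1 in \cite{KT}. Its proof is the subtraction step of the Procedure DAM from that paper.

\begin{lemma}\label{L-exc}
Let $\tau(i)\in\R^p_+\setminus\{0\}$, $i\in I$. The set
\begin{equation}\label{Omega}
\Omega=\{t\in T:\ P_+(\tau(i))\not\subset P_+(t)\ \ \forall i\in I\}
\end{equation}
is compact. If $A\in\mathcal S(p)$ satisfies $A\tau(i)\ge0$, $i\in I$, and $t^\top At\ge0$, $t\in\Omega$, then $A\in\COP^p$.
\end{lemma}

{\bf Proof.} The set $\Omega$ is a union of faces of $T$, so it is compact. We prove $t^\top At\ge0$ for $t\in\R^p_+$ by induction on $|P_+(t)|$. If $P_+(t)$ contains no set $P_+(\tau(i))$, then $t$ is zero or a multiple of a point of $\Omega$, and we are done. Otherwise there are $i\in I$ and $\theta>0$ such that $t'=t-\theta\tau(i)$ is nonnegative and has smaller support. Then
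$$t^\top At=(t')^\top At'+\theta\,(t+t')^\top A\tau(i)\ge0.\qquad\Box$$

The following upper bounds are essentially contained in \cite{KTD,KT}. We include a proof for completeness.

\begin{proposition}\label{P-up}
Let $\A$ be any constraint function of order $p$ with $X\ne\emptyset$.
\begin{itemize}
\item[(a)] Some exact correction is a polyhedral cone with at most $p2^p$ generators. Thus it has an $\R^N_+$-lift with $N\le p2^p$, and a $K$-lift with $\dim K\le p(p+1)/2$.
\item[(b)] Some exact correction has a $\CP^{2p}$-lift.
\item[(c)] If $\tau^\top A_j\tau=0$ for all $\tau\in T_{im}$ and $j=0,\dots,n$, then $\Gamma_1$ is an exact correction.
\end{itemize}
\end{proposition}

{\bf Proof.} Fix $\bar x\in{\rm ri}\,X$. An affine function that is nonnegative on $X$ and vanishes at $\bar x$ vanishes on $X$. So $T_{im}$ is the set of zeros of $\A(\bar x)$ in $T$.

(a) For each support occurring in $T_{im}$, choose one immobile index with this support. This gives indices $\tau(i)$, $i\in I$, with $|I|\le2^p$. Let $\Gamma_0$ be the cone generated by the matrices $\tau(i)\odot e_k$, $i\in I$, $k\in[p]$. It is a correction by (F1).

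Take $\Omega$ from (\ref{Omega}) and put
$$\mathcal V={\rm conv}\{tt^\top:t\in\Omega\},\qquad \varphi(x)=\max_{V\in\mathcal V}\,(-V\bullet\A(x)).$$
(If $\Omega=\emptyset$, omit $\varphi$ and $V$ below.) By (F1) and Lemma \ref{L-exc}, the set $X$ is defined by the inequalities $\A(x)\tau(i)\ge0$, $i\in I$, and $\varphi(x)\le0$. Since $\Omega\cap T_{im}=\emptyset$, we have $\varphi(\bar x)<0$.

Let the optimal value $v$ of (\ref{P}) be finite. By (F2), there are $W\in\Gamma_0$ and $\mu\ge0$ such that $c^\top x-W\bullet\A(x)+\mu\varphi(x)\ge v$ on $\R^n$. As $\mathcal V$ is convex and compact, the minimax theorem gives one $V\in\mathcal V$ with
$$c^\top x-(\mu V+W)\bullet\A(x)\ge v\qquad\forall x\in\R^n.$$
An affine function bounded from below is constant. Hence $(\mu V,W)$ is feasible in (\ref{D}) with value at least $v$, and weak duality gives equality.

(b) In (\ref{ext}), replace the equations $U_1\bullet A_j=0$ by the single equation $U_1\bullet\A(\bar x)=0$. Write the block matrix as a sum of matrices $\binom{\tau}{\lambda}\binom{\tau}{\lambda}^\top$ with $\tau,\lambda\in\R^p_+$. The equation says that every nonzero $\tau$ in this sum is a multiple of an immobile index. So the resulting set is the cone generated by all $\tau\odot\lambda$ with $\tau\in T_{im}$, $\lambda\in\R^p_+$. It is a correction by (F1), and it is exact because it contains $\Gamma_0$.

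(c) Under this assumption, the replacement made in (b) does not change the set. $\ \Box$

\section{A copositive problem built from a graph}

Fix a graph $H$ on the vertex set $[g]$ and integers $r,d\ge1$, $M\ge2$. Let $\Sigma\subset\{0,1\}^g$ be the set of incidence vectors of stable sets of $H$. Let $\mathcal F$ be a finite set of affine functions $f(\xi)=f_0+\sum_vf_v\xi_v$ such that
$$\STAB(H)={\rm conv}\,\Sigma=\{\xi\in\R^g:\ f(\xi)\ge0\ \ \forall f\in\mathcal F\}.$$
Put $\theta_{bv}=2^{(b-1)g+v-1}$ for $b\in[r]$, $v\in[g]$. To a tuple $\sigma=(\sigma^1,\dots,\sigma^r)\in\Sigma^r$ we assign the integer
$$\nu(\sigma)=\sum_{b,v}\theta_{bv}\sigma^b_v .$$
Different tuples receive different integers.

We first build a copositive matrix whose zeros select one of $d$ slots, a tuple $\sigma$, and one member $\sigma^b$ of this tuple. Encoding by linear equations and complementarity conditions is standard; compare \cite{Burer,FMPT}. What matters here is that a slot takes only $r+2$ coordinates, however large the graph is.

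Let
\begin{equation}\label{s}
s=d(r+2)+6rg+1 .
\end{equation}
The first coordinate of $t\in\R^s$ is called $h$. The other coordinates are called
$$\eta_{ib},\ \alpha_i,\ \omega_i;\qquad u_{bv},\ \bar u_{bv},\ w_{bv},\ \bar w_{bv},\ \rho_{bv},\ \bar\rho_{bv}\qquad(i\in[d],\ b\in[r],\ v\in[g]).$$
Consider the following system, in which all free indices run over their whole ranges:
\begin{equation}\label{sys}
\renewcommand{\arraystretch}{1.35}
\begin{array}{lll}
1)&\sum_{i,b}\eta_{ib}=h,&\eta_{ib}\eta_{i'b'}=0\ \mbox{ for }(i,b)\ne(i',b');\\
2)&u_{bv}+\bar u_{bv}=h,&u_{bv}\bar u_{bv}=0,\quad u_{bv}u_{bv'}=0\ \mbox{ for edges }vv';\\
3)&w_{bv}+\bar w_{bv}=u_{bv},&\bar w_{bv}\eta_{ib}=0,\quad w_{bv}\eta_{ib'}=0\ \mbox{ for }b'\ne b;\\
4)&\sum_i\alpha_i=\sum_{b,v}\theta_{bv}u_{bv},\quad&\alpha_i\eta_{i'b}=0\ \mbox{ for }i'\ne i;\\
5)&\rho_{bv}+\bar\rho_{bv}=\sum_i\alpha_i,&\rho_{bv}\bar u_{bv}=0,\quad\bar\rho_{bv}u_{bv}=0;\\
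6)&\sum_i\omega_i=\sum_{b,v}\theta_{bv}\rho_{bv},&\omega_i\eta_{i'b}=0\ \mbox{ for }i'\ne i.
\end{array}
\end{equation}
Define $B\in\mathcal S(s)$ by letting $t^\top Bt$ be the sum of the squared residuals of the linear equations in (\ref{sys}) plus twice the sum of all the products listed there. Then $B$ is a copositive integer matrix with entries of bit length $O(rg)$. Its zeros are the nonzero nonnegative solutions of (\ref{sys}).

\begin{lemma}\label{L-zeros}
Every zero of $B$ has $h>0$. The zeros with $h=1$ form a finite set of integer vectors
$$Z=\{z(i,b,\sigma):\ i\in[d],\ b\in[r],\ \sigma\in\Sigma^r\}.$$
The vector $z(i,b,\sigma)$ has
$$\eta_{ib}=1,\qquad\alpha_i=\nu(\sigma),\qquad\omega_i=\nu(\sigma)^2,\qquad w_{bv}=\sigma^b_v,\ v\in[g],$$
and all its other coordinates of the types $\eta,\alpha,\omega,w$ vanish.
\end{lemma}

{\bf Proof.} Let $t\ge0$ solve (\ref{sys}). If $h=0$, the linear equations, read from top to bottom, give $t=0$.

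Let $h=1$. By line 1, one coordinate $\eta_{ib}$ equals $1$ and the others vanish. By line 2, $u$ is a tuple $\sigma\in\Sigma^r$. Line 3 gives $w_{b'v}=\delta_{bb'}\sigma^b_v$, and line 4 gives $\alpha_{i'}=\delta_{ii'}\nu(\sigma)$. Line 5 gives $\rho_{b'v}=\sigma^{b'}_v\nu(\sigma)$ for all $b'$, so line 6 gives $\omega_{i'}=\delta_{ii'}\nu(\sigma)^2$. The barred coordinates are determined by the linear equations. Conversely, for every triple $(i,b,\sigma)$ these values are nonnegative and solve (\ref{sys}). $\ \Box$

\medskip

The next lemma shows that a full copy of $\STAB(H)$ remains available in slot $i$, whichever tuples have been chosen in the preceding slots.

\begin{lemma}\label{L-phi}
Let $i\in[d]$ and $\sigma(1),\dots,\sigma(i-1)\in\Sigma^r$. For all $b\in[r]$ and $f\in\mathcal F$ there is $\phi\in\R^s$ such that $\phi^\top z\ge0$ for all $z\in Z$ and
\begin{align}
\phi^\top z(j,b',\sigma(j))&=0&&\forall j<i,\ \forall b'\in[r],\label{phi1}\\
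\phi^\top z(i,b',\sigma)&=\delta_{bb'}f(\sigma^b)&&\forall b'\in[r],\ \forall\sigma\in\Sigma^r.\label{phi2}
\end{align}
\end{lemma}

{\bf Proof.} Put $\Lambda=\max_{\xi\in\Sigma}f(\xi)\ge0$ and $\nu_j=\nu(\sigma(j))$. Define $\phi$ by
$$\phi^\top t=f_0\sum_{j=1}^d\eta_{jb}+\sum_{v}f_vw_{bv}
+\sum_{j<i}\Big[\Lambda\Big(\omega_j-2\nu_j\alpha_j+\nu_j^2\sum_{b'}\eta_{jb'}\Big)-f(\sigma^b(j))\,\eta_{jb}\Big].$$
For $j\ge i$, Lemma \ref{L-zeros} gives $\phi^\top z(j,b',\sigma)=\delta_{bb'}f(\sigma^b)\ge0$. For $j<i$, it gives
$$\phi^\top z(j,b',\sigma)=\delta_{bb'}\big(f(\sigma^b)-f(\sigma^b(j))\big)+\Lambda\,(\nu(\sigma)-\nu_j)^2 .$$
This vanishes if $\sigma=\sigma(j)$. Otherwise the first term is at least $-\Lambda$ and the second is at least $\Lambda$. $\ \Box$

\medskip

We now define the copositive problem. Let $p\ge Ms$. Split $t\in\R^p$ into parts $t^1,\dots,t^M\in\R^s$ and a remainder $t^0\in\R^{p-Ms}$. Put $\widehat B={\rm diag}(B,\dots,B,I)$, with $M$ copies of $B$. Let $\Delta\in\mathcal S(p)$ have arbitrary $s\times s$ blocks $\Delta_{aa'}=\Delta_{a'a}^\top$ for $1\le a<a'\le M$, and zeros elsewhere. The decision variable is $x=(\beta,\Delta)$ with $\beta\in\R$, and
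\begin{equation}\label{ex}
\A(x)=\beta\widehat B+\Delta .
\end{equation}
Thus $A_0=0$. For $z\in Z$ and $a\in[M]$, let $z^{[a]}\in\R^p$ have the part $t^a=z$ and all other parts zero. Let $x^\circ$ be the point with $\beta=1$ and $\Delta_{aa'}=e_1e_1^\top$ for all $a\ne a'$.

\begin{lemma}\label{L-feas}
The constraint function (\ref{ex}) has the following properties.
\begin{itemize}
\item[(a)] $(z^{[a]})^\top\A(x)z^{[a]}=0$ for all $x\in\R^n$, $z\in Z$, $a\in[M]$.
\item[(b)] $x^\circ\in X$, and the zeros of $\A(x^\circ)$ are the positive multiples of the vectors $z^{[a]}$.
\item[(c)] The set $T_{im}$ is finite, and $\Gamma_1$ is an exact correction.
\item[(d)] If $\Delta_{aa'}z\ge0$ for all $a\ne a'$ and $z\in Z$, then $(\beta,\Delta)\in X$ for all large $\beta$.
\end{itemize}
\end{lemma}

{\bf Proof.} Statement (a) holds because $z^\top Bz=0$ and the diagonal blocks of $\Delta$ vanish. Next,
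$$t^\top\A(x^\circ)t=\sum_{a=1}^M(t^a)^\top Bt^a+\|t^0\|^2+2\sum_{1\le a<a'\le M}t^a_1t^{a'}_1 .$$
For $t\ge0$ all terms are nonnegative. Every zero of $B$ has a positive first coordinate, so a zero of this form has exactly one nonzero part. This proves (b). By (a) and (b), the set $T_{im}$ consists of the normalized vectors $z^{[a]}$, and Proposition \ref{P-up}(c) gives (c).

For (d), apply Lemma \ref{L-exc} to the vectors $z^{[a]}$. We have $Bz\ge0$ by (F1), so $\A(x)z^{[a]}\ge0$ for $\beta\ge0$. The support of any zero of $\widehat B$ contains the support of some $z^{[a]}$. Hence $t^\top\widehat Bt>0$ on the compact set $\Omega$, and $t^\top\A(x)t\ge0$ on $\Omega$ for large $\beta$. $\ \Box$

\medskip

Only finitely many cost vectors will be needed. Put
$$J=\{(a,a',k):\ 1\le a<a'\le M,\ 2\le k\le s\}.$$
For $\iota=(a,a',k)\in J$ and $z\in Z$, define the integer {\it test vector} $c(\iota,z)$ by
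$$c(\iota,z)^\top x=e_k^\top\Delta_{aa'}z .$$
This number is a component of $\A(x)z^{[a']}$, so it is nonnegative on $X$ by (F1). Therefore $x=0$ is an optimal solution of (\ref{P}) for every test vector. Since $k\ne1$, we also have
\begin{equation}\label{c0}
c(\iota,z)^\top x^\circ=0 .
\end{equation}

\begin{lemma}\label{L-x}
Let $\iota\in J$, and let $\phi\in\R^s$ satisfy $\phi^\top z\ge0$ for all $z\in Z$. Then there is $x\in X$ such that
\begin{equation}\label{xphi}
c(\iota',z)^\top x=\delta_{\iota\iota'}\,\phi^\top z\qquad\forall\iota'\in J,\ \forall z\in Z .
\end{equation}
\end{lemma}

{\bf Proof.} Let $\iota=(a,a',k)$. Set $\Delta_{aa'}=\Delta_{a'a}^\top=e_k\phi^\top+\theta e_1\mathbf e^\top$ with $\theta>0$, and let all other blocks vanish. The test vectors do not involve the first row of $\Delta_{aa'}$, so (\ref{xphi}) holds. For $z\in Z$ we have
$$\Delta_{aa'}z=(\phi^\top z)e_k+\theta(\mathbf e^\top z)e_1\ge0,\qquad\Delta_{a'a}z=z_k\phi+\theta\mathbf e .$$
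As $Z$ is finite, the last vector is nonnegative for all $z\in Z$ when $\theta$ is large. Now choose $\beta$ by Lemma \ref{L-feas}(d). $\ \Box$

\section{A lower bound on the size of corrections}

We start with a form of the factorization theorem of Yannakakis \cite{Yan} and of Gouveia, Parrilo and Thomas \cite{GPT}. It makes no regularity assumption on the lift.

\begin{lemma}\label{L-fact}
Let $\Gamma\subset\mathcal S(p)$ have a $(K\times C)$-lift, and let $W_1,\dots,W_m\in\Gamma$. Then there are faces $K_0$ of $K$ and $C_0$ of $C$, and points $y_l\in K_0$, $\zeta_l\in C_0$, $l\in[m]$, with the following property. For every linear function $\psi$ that is nonnegative on $\Gamma$, there are linear functions $\lambda$ and $\mu$, nonnegative on $K_0$ and $C_0$ respectively, and a number $\gamma\ge0$, such that
$$\psi(W_l)=\lambda(y_l)+\mu(\zeta_l)+\gamma,\qquad l\in[m].$$
\end{lemma}

{\bf Proof.} Let $\Gamma=\pi((K\times C)\cap\mathcal L)$. Choose preimages $(y_l,\zeta_l)\in(K\times C)\cap\mathcal L$ of the matrices $W_l$, and let $(\bar y,\bar\zeta)$ be their average. Let $K_0$ and $C_0$ be the faces containing $\bar y$ and $\bar\zeta$ in their relative interiors. Being faces, they contain all $y_l$ and all $\zeta_l$ respectively.

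The affine function $\psi\circ\pi$ is nonnegative on $(K_0\times C_0)\cap\mathcal L$, and $\mathcal L$ meets ${\rm ri}(K_0\times C_0)$. By (F2), some affine function agrees with $\psi\circ\pi$ on $\mathcal L$ and is nonnegative on the whole cone $K_0\times C_0$. Write it as $\lambda(y)+\mu(\zeta)+\gamma$. Evaluating it at the origin and along rays gives the required signs. $\ \Box$

\begin{lemma}\label{L-main}
Let $\Gamma$ be a correction for the constraint function (\ref{ex}) such that problem (\ref{D}) is feasible for every test vector. Suppose that $\Gamma$ has a $(K\times C)$-lift and that $\STAB(H)$ has no $C$-lift. Then
\begin{equation}\label{R}
\hgt(K)\ge R:=\binom M2(s-1)\,d\,r .
\end{equation}
\end{lemma}

{\bf Proof.} We will construct a chain of faces of $K$ with $R=|J|\,d\,r$ links.

\medskip

{\it Initial step.} Let $(U,W)$ be feasible in (\ref{D}) for $c=c(\iota,z)$. By (\ref{gap}), (\ref{c0}) and $A_0=0$,
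$$U\bullet\A(x^\circ)+W\bullet\A(x^\circ)=0 .$$
Both terms are nonnegative, so $U\bullet\A(x^\circ)=0$. Hence $U$ is a sum of matrices $\tau\tau^\top$ in which each $\tau$ is a zero of $\A(x^\circ)$. By Lemma \ref{L-feas}(a),(b), we get $U\bullet\A(x)=0$ for all $x$. Thus $W(\iota,z):=W\in\Gamma$ satisfies
$$W(\iota,z)\bullet\A(x)=c(\iota,z)^\top x\qquad\forall x\in\R^n .$$

Apply Lemma \ref{L-fact} to the finite family $W(\iota,z)$, $\iota\in J$, $z\in Z$. It gives faces $K_0$, $C_0$ and points $y(\iota,z)\in K_0$, $\zeta(\iota,z)\in C_0$. For each $x\in X$, the function $W\mapsto W\bullet\A(x)$ is nonnegative on $\Gamma$. So we can fix $\lambda_x,\mu_x,\gamma_x$ as in that lemma, with
\begin{equation}\label{fact}
c(\iota,z)^\top x=\lambda_x(y(\iota,z))+\mu_x(\zeta(\iota,z))+\gamma_x\qquad\forall\iota\in J,\ \forall z\in Z .
\end{equation}
All three terms on the right are nonnegative.

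Now fix $\iota\in J$. We choose tuples $\sigma(1),\dots,\sigma(d)\in\Sigma^r$ one after another. They depend on $\iota$.

\medskip

{\it Iteration $\#\,i$, $1\le i\le d$.} The tuples $\sigma(1),\dots,\sigma(i-1)$ are known. For $b\in[r]$ and $f\in\mathcal F$, take the vector $\phi$ of Lemma \ref{L-phi}, and let $x(b,f)\in X$ be the point that Lemma \ref{L-x} gives for $\iota$ and $\phi$. We claim that for each $b\in[r]$ there is $\xi^b\in\Sigma$ such that
\begin{equation}\label{claim}
\mbox{for every $\sigma\in\Sigma^r$ with $\sigma^b=\xi^b$,}\qquad
\max_{f\in\mathcal F}\ \lambda_{x(b,f)}\big(y(\iota,z(i,b,\sigma))\big)>0 .
\end{equation}

Suppose that this fails for some $b$. Then for every $\xi\in\Sigma$ there is a tuple $\sigma$ with $\sigma^b=\xi$ for which all the values in (\ref{claim}) vanish. Put $\zeta_\xi=\zeta(\iota,z(i,b,\sigma))\in C_0$. By (\ref{phi2}), (\ref{xphi}) and (\ref{fact}), the pair $(\xi,\zeta_\xi)$ solves the linear system
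\begin{equation}\label{lift}
f(\xi)=\mu_{x(b,f)}(\zeta)+\gamma_{x(b,f)}\qquad\forall f\in\mathcal F .
\end{equation}
Let $\mathcal L'$ be the affine subspace of those $\zeta\in{\rm span}\,C_0$ for which (\ref{lift}) has a solution $\xi\in\R^g$. Since $\STAB(H)$ is bounded, the linear parts of the functions $f\in\mathcal F$ have no common nonzero null vector. So the solution $\xi=\pi'(\zeta)$ is unique and depends affinely on $\zeta$.

Since $C_0$ is a face, $C\cap{\rm span}\,C_0=C_0$. Hence the right-hand sides of (\ref{lift}) are nonnegative on $C\cap\mathcal L'$, and $\pi'(C\cap\mathcal L')\subset\STAB(H)$. On the other hand, $\pi'(C\cap\mathcal L')$ is convex and contains $\Sigma$. So $\STAB(H)$ has a $C$-lift, contrary to the assumption. The claim is proved.

Set $\sigma(i)=(\xi^1,\dots,\xi^r)$. Then (\ref{claim}) applies to this one tuple for all $b\in[r]$ simultaneously. Put
$$z_{\iota ib}=z(i,b,\sigma(i)),\qquad y_{\iota ib}=y(\iota,z_{\iota ib}),$$
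and choose $x_{\iota ib}$ among the points $x(b,f)$, $f\in\mathcal F$, so that
\begin{equation}\label{diag}
\lambda_{x_{\iota ib}}(y_{\iota ib})>0 .
\end{equation}
This ends the iteration.

\medskip

{\it Final step.} Run the $d$ iterations for every $\iota\in J$. The equality
$$c(\iota',z_{\iota'i'b'})^\top x_{\iota ib}=0$$
holds in each of the following cases:
\begin{itemize}
\item $\iota'\ne\iota$, by (\ref{xphi});
\item $\iota'=\iota$ and $i'<i$, by (\ref{xphi}) and (\ref{phi1});
\item $\iota'=\iota$, $i'=i$ and $b'\ne b$, by (\ref{xphi}) and (\ref{phi2}).
\end{itemize}
In all these cases (\ref{fact}) gives $\lambda_{x_{\iota ib}}(y_{\iota'i'b'})=0$.

Order $J$ arbitrarily and number the triples $(\iota,i,b)$ lexicographically by $l=1,\dots,R$. Write $\lambda_l$ and $y_l$ for $\lambda_{x_{\iota ib}}$ and $y_{\iota ib}$. Then $\lambda_j(y_l)=0$ for $j>l$, and $\lambda_l(y_l)>0$ by (\ref{diag}). Each $\lambda_j$ is nonnegative on $K_0$, so the sets
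$$F_l=\{y\in K_0:\ \lambda_j(y)=0\ \ \forall j>l\},\qquad l=0,1,\dots,R,$$
are nonempty faces of $K_0$, and hence of $K$. They increase with $l$, and $y_l\in F_l\setminus F_{l-1}$. Therefore $\hgt(K)\ge R$. $\ \Box$

\medskip

It remains to choose the parameters. Lemmas \ref{L-feas} and \ref{L-main} then give our main result.

\begin{theorem}\label{T}
There are absolute constants $\kappa,p_0>0$ with the following property. Let $0<\ep<1$ and $\ep^3p\ge p_0$. Then there is a constraint function $\A$ of order $p$, with $X\ne\emptyset$, with integer entries of bit length $O(p)$ and with finite $T_{im}$, for which the following holds.
\begin{itemize}
\item[(a)] The correction $\Gamma_1$ of the extended dual with $m_0=1$ is exact.
\item[(b)] Let $\Gamma$ be any correction with a $(K\times C)$-lift, where $K$ is a closed convex cone with
$$\hgt(K)<(1-\ep)\,\frac{p(p+1)}2,$$
and either
$$C=\R^N_+,\ \ \log N\le\frac{\kappa\,\ep^3p}{\log p},\qquad\mbox{or}\qquad C=\mathcal P(N),\ \ \log N\le\kappa\,(\ep^3p)^{1/13}.$$
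Then for some integer cost vector $c$, problem (\ref{P}) has an optimal solution and problem (\ref{D}) is infeasible. In particular, $\Gamma$ is not exact.
\end{itemize}
\end{theorem}

{\bf Proof.} Take $\kappa_1,g_0$ from (F3) and put $p_0=3584\,g_0$, $\kappa=\kappa_1/7168$. Set
$$M=r=\Big\lceil\frac7\ep\Big\rceil,\qquad\bar s=\frac pr,\qquad g=\Big\lfloor\frac p{7r^3}\Big\rfloor,\qquad d=\Big\lfloor\frac{\bar s-6rg-1}{r+2}\Big\rfloor .$$
Since $8\le r\le8/\ep$, we have $p/(7r^3)\ge\ep^3p/3584\ge g_0$. Hence $g\ge g_0$ and $\ep^3p/7168\le g\le p$. Let $H$ be the graph on $g$ vertices given by (F3). By the choice of $\kappa$, the polytope $\STAB(H)$ has no $C$-lift for any cone $C$ allowed in (b).

From $7r^3\le7r^3g\le p$ we get $6rg+1\le7rg\le\bar s/r$ and $r+3\le7r\le\bar s/r$. By the definition of $d$, the number $s$ in (\ref{s}) satisfies $\bar s-(r+2)<s\le\bar s$. Consequently,
$$Ms\le p,\qquad s-1\ge\Big(1-\frac1r\Big)\bar s,\qquad d(r+2)=s-6rg-1\ge\Big(1-\frac2r\Big)\bar s .$$
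In particular $d\ge1$, so the constraint function (\ref{ex}) is defined. Its entries have bit length $O(rg)=O(p)$. Lemma \ref{L-feas}(c) gives (a) and the finiteness of $T_{im}$.

Using $r/(r+2)\ge1-2/r$ and $p/(p+1)\ge1-1/r$, we estimate the number $R$ in (\ref{R}):
$$R\ge\frac{p^2}2\Big(1-\frac1r\Big)^2\Big(1-\frac2r\Big)^2\ge\frac{p(p+1)}2\Big(1-\frac7r\Big)\ge(1-\ep)\frac{p(p+1)}2 .$$
So $\hgt(K)<R$ in (b). By Lemma \ref{L-main}, problem (\ref{D}) is infeasible for some test vector. For this vector, $x=0$ is an optimal solution of (\ref{P}). $\ \Box$

\begin{corollary}\label{C}
Let $C_p=\R^{N(p)}_+$ with $\log N(p)=o(p/\log p)$, or let $C_p=\mathcal P(N(p))$ with $\log N(p)=o(p^{1/13})$. Let $D(p)$ be the least number such that every feasible constraint function of order $p$ has an exact correction with a $(K\times C_p)$-lift for some closed convex cone $K$ with $\dim K\le D(p)$. Define $q(p)$ in the same way, with $K=\CP^q$ and $q\le q(p)$. Then, as $p\to\infty$,
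$$D(p)=(1-o(1))\,\frac{p(p+1)}2,\qquad(1-o(1))\,p\le q(p)\le2p .$$
\end{corollary}

{\bf Proof.} The upper bounds follow from Proposition \ref{P-up}. For fixed $\ep$ and large $p$, the cone $C_p$ is allowed in Theorem \ref{T}(b). By (\ref{ht}), both $2D(p)$ and $q(p)(q(p)+1)$ are then at least $(1-\ep)p(p+1)$. The second inequality implies $q(p)\ge(1-\ep)p$. $\ \Box$

\begin{remark}
Several blocks are covered as well. Suppose that an exact correction for the constraint function of Theorem \ref{T} is described by free variables, a cone $C$ as in (b), and completely positive or copositive blocks of orders $q_1,\dots,q_m$. Then (\ref{ht}) gives
$$\sum_{i=1}^mq_i(q_i+1)\ge(1-\ep)\,p(p+1).$$
This bounds the total size of the blocks, not the order of the largest one.
\end{remark}

\begin{remark}
Take $K=\R^m$ and $\ep=1/2$. Theorem \ref{T} shows that the polyhedral correction of the regularized dual \cite{KTD} can need $2^{\Omega(p/\log p)}$ inequalities in every linear formulation, while $p2^p$ always suffice for an exact correction. On the same problems the extended dual needs one block of order $2p$. So this block does more than hide the immobile indices: it compresses their description almost exponentially.
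\end{remark}

\begin{remark}
The bound persists if $U$ is allowed to enter the description of $W$. Suppose that the pairs $(U,W)$ in (\ref{D}) are given by $W=\pi(U,y,\zeta)$ with $(U,y,\zeta)\in(\CP^p\times K\times C)\cap\mathcal L$, and that every such $W$ satisfies $W\bullet\A(x)\ge0$ on $X$. Assume that this dual is feasible for all test vectors. The initial step in the proof of Lemma \ref{L-main} shows that for these vectors $U$ contributes nothing to the equations and lies in the cone
$$G=\{U\in\CP^p:\ U\bullet\A(x^\circ)=0\}.$$
So Lemma \ref{L-main} applies to $\Gamma=\pi((G\times K\times C)\cap\mathcal L)$, with $G\times K$ in place of $K$. The matrices in $G$ are block diagonal, so $\hgt(G)\le Ms(s+1)/2\le p^2/r$. Hence Theorem \ref{T}(b) holds for such duals with $1-2\ep$ in place of $1-\ep$.
\end{remark}

\begin{remark}
The independence of $\Gamma$ from $c$ cannot be dropped: for one fixed cost vector, a single matrix $W$ taken from an optimal solution of an exact dual is enough. Also, the theorem does not exclude a strong dual that gives up the form (\ref{D}) and uses its only block of order $p$ for something other than the Lagrange multiplier.
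\end{remark}

\section{Comparison with linear SDP}

Replace $\COP^p$ in (\ref{P}) and $\CP^p$ in (\ref{D}) by $\mathcal P(p)$. Let $F$ be the smallest face of $\mathcal P(p)$ containing $\A(X)$. The dual problem whose multiplier ranges over the dual cone $F^*$ is strong \cite{BW}. Moreover (see \cite{Pataki,RTW}),
$$F^*=\mathcal P(p)+F^\perp .$$
Here $F^\perp$ is spanned by the matrices $\tau\odot\lambda$, where $\lambda\in\R^p$ and $\tau$ is an immobile index, that is, $\A(x)\tau=0$ for all $x\in X$. So the linear subspace $F^\perp$, a cone of height zero, is an exact correction. The blocks of order $2p$ in Ramana's dual serve only to find this subspace, and they can be discarded once the immobile indices are known.

Now let $F$ be the smallest face of $\COP^p$ containing $\A(X)$, for the constraint function of Theorem \ref{T}. The result of \cite{BW} applies to this cone too. Hence every convex set $\Gamma$ with
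$$F^*=\CP^p+\Gamma$$
is an exact correction, and Theorem \ref{T}(b) applies to it. With a linear or semidefinite part of the size allowed there, $\Gamma$ needs a cone of height at least $(1-\ep)p(p+1)/2$. For comparison, $\hgt(\CP^p)=p(p+1)/2$ by a result of Nishijima \cite{Nishijima}.

It was observed in \cite{KT} that the semidefinite and the copositive extended duals have the same form. The two cases thus differ in what the additional blocks do. In the copositive case, no knowledge about the constraints allows one, in general, to replace them by a polynomial-size semidefinite constraint and a cone of dimension $(1/2-\ep)p^2$.

\section{Conclusions and future work}

We have determined the asymptotic worst-case dimension of the cone needed in an additive, cost-independent exact correction, when linear or semidefinite constraints of the sizes in Corollary \ref{C} are free. It is $(1/2-o(1))p^2$, the same as when no such constraints are available. Below this threshold the corrected dual can be infeasible, even for problems that the extended dual handles with one level.

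Lemma \ref{L-main} holds for an arbitrary cone $C$. Hence any better lower bound for lifts of stable set polytopes enlarges the range of $N$ in Theorem \ref{T}. We have made no attempt to optimize the exponent $1/13$; see \cite{KL} for recent progress on semidefinite lower bounds.

Two questions remain open. The first is the asymptotic value of $q(p)/p$, which Corollary \ref{C} places between $1$ and $2$. The second is whether a strong dual outside the form (\ref{D}), with the cost vector entering only the right-hand side, can always be written with one completely positive block of order $p$ and a semidefinite constraint of polynomial size.

\end{document}
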